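\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ah}{\widehat{A}}

\begin{document}

\title{Lower Bounds for Randomized LU Decomposition\\ with Sparse Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse randomized LU decomposition of Aizenbud, Shabat and Averbuch compresses a matrix from both sides and forms the generalized Nystr\"om approximation. On side $i$ it applies a matrix with $l_i$ rows and one non-zero per column, and then reduces to $k_i$ rows, where $k_1\le k_2$. We study the worst-case ratio between the Frobenius error of this approximation and the best rank $r$ error, at constant success probability. For large matrices and every input-independent distribution of full rank projections of this form, the ratio is $\Omega(1+k_1/\sqrt{l_2})$. It is infinite if both $l_1$ and $l_2$ are below a small multiple of $k_1^2$. Both results are sharp up to constants: if $k_1\ge 2r$, $k_2\ge Ck_1$, $\min(l_1,l_2)\ge Cr^2$ and $\max(l_1,l_2)\ge Ck_1^2$, then sparse embeddings followed by Gaussian matrices achieve the ratio $\mathcal{O}(1+k_1/\sqrt{l_2})$. It follows that the published sizes $k_1=\Theta(r\log r)$ and $l_2=\mathcal{O}(r^2)$ lose a factor $\Omega(\log r)$. It also follows that the generalized Nystr\"om approximation with two plain sparse embeddings (CountSketches) needs $\Theta(r^4+r^2/\varepsilon^2)$ rows in the larger one to achieve the ratio $1+\varepsilon$.
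\end{abstract}

\section{Introduction}

Many fast algorithms for low-rank approximation multiply the input by a random matrix on each side, and then work only with the two products. For a matrix $A$ of size $m\times n$, and projections $X$ and $Y$ of sizes $n\times k_1$ and $k_2\times m$, the standard reconstruction is
\begin{equation}\label{eq:GN}
\Ah=AX(YAX)^\dagger YA .
\end{equation}
This formula goes back to \cite{WLRT,CW09}. It is analyzed in \cite{TYUC,Nak} and is known as the generalized Nystr\"om approximation. By symmetry, we assume that $k_1\le k_2$. The error $\|A-\Ah\|_F$ is compared with $\Delta_r(A)$, the Frobenius distance from $A$ to the matrices of rank at most $r$.

Sparse embedding matrices (SEMs), also called CountSketches, have one non-zero per column and can be applied in time proportional to the number of non-zeros of $A$ \cite{CW13}. The sparse randomized LU algorithm of Aizenbud, Shabat and Averbuch \cite{ASA} computes \eqref{eq:GN} in LU form with
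\begin{equation}\label{eq:XY}
X=(\Pi_1S_1)^*,\qquad Y=\Pi_2S_2 ,
\end{equation}
where $S_i$ is an SEM with $l_i$ rows and $\Pi_i$ is a $k_i\times l_i$ subsampled random Fourier transform (SRFT). Theorem 3.3 of \cite{ASA} states an error of $\mathcal{O}(\Delta_r)$ with $k_1$ of order $r\log r$ and $l_2$ of order $r^2$. Thus, the second embedding is sized by the target rank $r$. Other analyses, such as \cite{CEMT}, require $Y$ to be injective on the whole $k_1$-dimensional range of $AX$, which for an SEM calls for $l_2$ of order $k_1^2$. The proof in \cite{ASA} applies the embedding theorem for dimension $r$ to this range, so it leaves open whether the smaller size suffices.

The known lower bounds do not answer this question. An oblivious embedding of $d$-dimensional subspaces with one non-zero per column needs $\Omega(d^2)$ rows \cite{NNlower,LiLiu}. This forces $\min(l_1,l_2)=\Omega(r^2)$. It does not force $l_2=\Omega(k_1^2)$, because the directions that $Y$ loses may carry a negligible part of $A$. Epperly and Webber \cite{EW} found the exact minimax mean squared error of \eqref{eq:GN} over unrestricted projections. Their result gives $k_1+k_2=\Omega(r/\varepsilon^2)$ for the ratio $1+\varepsilon$, but the minimax ratio is bounded once $k_1/r$ and $k_2/k_1$ exceed suitable constants. Townsend and Wang \cite{TW} study the converse question, and show that injectivity alone does not give relative error bounds with small failure probability.

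We determine what the sparse factors in \eqref{eq:XY} cost. Allow any input-independent joint distribution of $\Pi_1,S_1,\Pi_2,S_2$ for which each $S_i$ has at most one non-zero per column and $X,Y$ have full rank with probability at least $0.99$. Let $m,n$ be large, $k_1\ge 2r$ and $k_2\ge Ck_1$. The smallest ratio $\|A-\Ah\|_F/\Delta_r(A)$ that such a distribution can guarantee for every $A$, with probability $1/2$, is as follows. Here $c$ and $C$ are absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Sizes & Ratio & Source\\
\hline
$\min(l_1,l_2)\le cr^2$ & $\infty$ & \cite{NNlower}; Remark \ref{rem:known}\\
$\max(l_1,l_2)\le ck_1^2$ & $\infty$ & Theorem \ref{thm:pole}\\
$\min(l_1,l_2)\ge Cr^2$ and $\max(l_1,l_2)\ge Ck_1^2$ & $\Theta(1+k_1/\sqrt{l_2})$ & Corollary \ref{cor:lower}, Theorem \ref{thm:upper}\\
\hline
\end{tabular}
\end{center}
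To our knowledge, the second line is new, and so are both bounds in the third line when $l_2\ll k_1^2$. For fixed $l_1$ and $l_2$, increasing $k_1$ beyond $\sqrt{l_2}$ makes the worst case worse. The sizes in \cite{ASA} lose a factor $\Omega(\log r)$ (Corollary \ref{cor:ASA}). With two plain SEMs, the usual analysis squares the dimension twice and uses $\mathcal{O}(r^4+r^2/\varepsilon^2)$ rows. We show that this is optimal for \eqref{eq:GN}, and that $\Omega(r^4)$ rows are needed for any finite ratio (Corollary \ref{cor:quartic}).

The lower bounds concern the formula \eqref{eq:GN} in exact arithmetic. They do not cover other reconstructions, such as those that regularize $YAX$. The upper bound uses a Gaussian $\Pi_1$ in place of the SRFT.

Several ingredients come from earlier work. Forcing collisions by a random choice of coordinates is the method of \cite{NNlower}. Rotating the input, so that an arbitrary projection acts like a Gaussian one, is used in \cite{WC,EW}. The error of \eqref{eq:GN} is known to grow as $k_2$ approaches $k_1$ \cite{TYUC,Nak}, which is the peak of the double descent curve of least squares \cite{BHX}. Related failures of cross approximation with independently chosen rows and columns are discussed in \cite{PN}. Our examples show that collisions let the input create such a nearly singular system, however large $k_2$ is.

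Section \ref{sec:prelim} collects the facts that we need about Gaussian matrices and SEMs. Section \ref{sec:main} proves the lower bounds and the matching upper bound. Section \ref{sec:sizes} derives the consequences for the sizes of the projections.

\section{Preliminaries}\label{sec:prelim}

All matrices are over one field, either $\mathbb{R}$ or $\mathbb{C}$, and $M_{m\times n}$ denotes those of size $m\times n$. We write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values of $B$, and $\Delta_j(B)^2=\sum_{i>j}\sigma_i(B)^2$. The orthogonal projector onto the range of $B$ is $P_B$. The letters $c$ and $C$ denote positive absolute constants.

Two identities for the pseudoinverse are used repeatedly. If $M$ has full column rank and $R$ has full row rank, then
\begin{equation}\label{eq:product}
(MR)^\dagger=R^\dagger M^\dagger .
\end{equation}
In particular, when $YAX$ has full column rank, $\Ah$ depends on $X$ only through its range. If $[M_1,M_2]$ has full column rank, then the rows of $[M_1,M_2]^\dagger$ that correspond to $M_2$ form the matrix
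\begin{equation}\label{eq:block}
\big((I-P_{M_1})M_2\big)^\dagger .
\end{equation}

We also need the range finder bound of \cite[Theorem 9.1]{HMT}, in the following form. Let the columns of $V$ be $j$ leading right singular vectors of $B$, let $B_{>j}=B(I-VV^*)$, and let $V^*X$ have rank $j$. Then, in both the spectral and the Frobenius norm,
\begin{equation}\label{eq:range}
\|(I-P_{BX})B\|\le\|B-BX(V^*X)^\dagger V^*\|\le\|B_{>j}\|+\|B_{>j}X\|/\sigma_j(V^*X).
\end{equation}

For non-negative random variables, $\xi\lesssim\zeta$ means that for every $\delta>0$ there is a number $\kappa$, depending only on $\delta$, such that $\mathbb{P}(\xi>\kappa\zeta)\le\delta$. If a statement has a size hypothesis such as $t\ge Cj$, this is required only when $C$ is large enough in terms of $\delta$. In the same way, an event is \emph{likely} if its probability is at least $1-\delta$ once $C$ is large enough in terms of $\delta$. We write $\xi\asymp\zeta$ if $\xi\lesssim\zeta$ and $\zeta\lesssim\xi$. These relations can be added, multiplied, chained and applied conditionally. Each proof uses a bounded number of them, so fixing $\delta$ at the end gives absolute constants.

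\subsection{Gaussian Matrices}

A Gaussian matrix has independent standard normal entries, real or complex according to the field. For a Gaussian $G\in M_{t\times j}$ and a fixed $B$, the following estimates are standard:
\begin{align}
\sigma_j(G)&\gtrsim\sqrt t &&\text{if }3j\le 2(t+1),\label{eq:tall}\\
\sigma_t(G)&\lesssim 1/\sqrt t &&\text{if }j=t,\label{eq:square}\\
\|BG\|_2&\lesssim\sqrt j\,\|B\|_2+\|B\|_F .\label{eq:chevet}
\end{align}
For large $t$, Eq. \eqref{eq:tall} follows from the Bai--Yin law \cite[Chapter 5]{BS}. For bounded $t$, it holds because $G$ has full rank almost surely. Eq. \eqref{eq:square} is due to Edelman \cite{Edelman}. For Eq. \eqref{eq:chevet} see \cite[Proposition 10.1]{HMT}; in the complex case, take $B$ diagonal and separate the real and imaginary parts of $G$.

\begin{lemma}\label{lem:gauss}
Let $G$ be a Gaussian matrix.
\begin{enumerate}
\item[(a)] For fixed $B$ and $B'$, $\|BGB'\|_F\asymp\|B\|_F\|B'\|_F$.
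\item[(b)] Let $J$ be a random matrix with $k$ rows whose distribution is invariant under left multiplication by unitary matrices. Then $\|J\|_F\asymp\sqrt k\,\|e_1^*J\|_2$.
\item[(c)] If $G\in M_{t\times j}$ and $t\ge j$, then $\|G^\dagger\|_F^2\asymp j/(t-j+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For non-zero $B,B'$, the squared ratio of the two sides is distributed as $\sum_i\theta_i|g_i|^2$, where $\theta_i\ge0$, $\sum_i\theta_i=1$ and the $g_i$ are standard normal. Its mean is $1$. By convexity, $\E(\sum_i\theta_i|g_i|^2)^{-1/4}\le\E|g_1|^{-1/2}<\infty$. Markov's inequality gives both directions.

(b) We may replace $J$ by $OJ$, where $O$ is an independent uniformly random unitary matrix. The first row of $O$ is distributed as $g^*/\|g\|_2$ for a Gaussian vector $g$. By (a), $\|g^*J\|_2\asymp\|J\|_F$ and $\|g\|_2\asymp\sqrt k$.

(c) By Eq. \eqref{eq:block}, $1/\|e_1^*G^\dagger\|_2$ is the distance from the first column of $G$ to the span of the others. This is the length of a Gaussian vector of dimension $t-j+1$. Apply (a) and (b).
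\end{proof}

\begin{corollary}\label{cor:rotate}
Let $X\in M_{n\times k}$ have rank $k$, and let $V\in M_{n\times p}$ be uniformly random with orthonormal columns. Let $W\in M_{p\times\rho}$ and $Z\in M_{p\times d}$ be fixed, where $\rho\ge k$ and $[W,Z]$ has orthonormal columns. Then $W^*V^*X$ has rank $k$ almost surely, and $M=Z^*V^*X(W^*V^*X)^\dagger$ satisfies
\[
\|M\|_F^2\gtrsim\frac{dk}{\rho-k+1}.
\]
If $\rho=k$, then also $\|M\|_2^2\gtrsim dk$.
\end{corollary}

\begin{proof}
The range of $V^*X$ is a uniformly random $k$-dimensional subspace, like the range of a $p\times k$ Gaussian matrix. This gives the claim about the rank. By Eq. \eqref{eq:product}, $M$ depends only on this range. Hence $M$ is distributed as $G_1G_2^\dagger$ for independent Gaussian $G_1\in M_{d\times k}$ and $G_2\in M_{\rho\times k}$. The first bound follows from Lemma \ref{lem:gauss}(a,c). For the second, let $u$ be a leading left singular vector of $G_2^{-1}$. Then $\|G_1G_2^{-1}\|_2\ge\|G_1u\|_2/\sigma_k(G_2)\gtrsim\sqrt{dk}$ by Eq. \eqref{eq:square}.
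\end{proof}

\subsection{Sparse Embedding Matrices}

An SEM with $l$ rows has independent columns, each uniformly distributed on $\{\pm e_1,\ldots,\pm e_l\}$. More generally, we say that a matrix \emph{has $l$ buckets} if it equals $\Pi S$, where $S$ has $l$ rows and at most one non-zero per column. Its columns can then be divided into $l$ buckets, each of which spans at most a line. A \emph{random coordinate matrix} $E\in M_{m\times N}$ consists of $N$ distinct standard basis vectors, chosen uniformly at random.

\begin{lemma}\label{lem:balls}
Throw $N$ balls independently into $l$ buckets according to a common distribution, where $2\le N\le l$. Let $d$ be $N$ minus the number of occupied buckets. Then $\E d\ge N^2/(6l)$ and $\Var d\le2\E d$. For the uniform distribution, $\E d\le N^2/(2l)$.
\end{lemma}

\begin{proof}
If the bucket probabilities are $p_b$, then $\E d=\sum_b\phi(p_b)$, where $\phi(p)=Np-1+(1-p)^N$ is convex. Therefore,
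\[
\E d\ge l\phi(1/l)\ge\binom N2\frac1l-\binom N3\frac1{l^2}\ge\frac{N(N-1)}{3l}\ge\frac{N^2}{6l}.
\]
Deleting a ball lowers $d$ by one if the ball shares its bucket, and leaves $d$ unchanged otherwise. At most $2d$ balls share a bucket, so the Efron--Stein inequality gives $\Var d\le2\E d$. Finally, $d$ is at most the number of colliding pairs.
\end{proof}

\begin{corollary}\label{cor:collide}
Let $N\le l\le10^{-4}N^2$. In Lemma \ref{lem:balls}, $d\ge N^2/(12l)$ with probability at least $0.995$. If a fixed matrix $\Omega$ has $l$ buckets and $m\ge100N^2$ columns, and $E\in M_{m\times N}$ is a random coordinate matrix, then $\dim\ker(\Omega E)\ge N^2/(12l)$ with probability at least $0.99$.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, $\mathbb{P}(d<\E d/2)\le8/\E d\le0.005$. For the second claim, $\rank(\Omega E)$ is at most the number of buckets that the chosen columns occupy. Choosing the columns independently, instead of without replacement, changes any probability by at most $N^2/(2m)\le0.005$.
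\end{proof}

By a \emph{sketch with $t$ rows} we mean an SEM with $t$ rows, or $t^{-1/2}$ times a Gaussian matrix with $t$ rows. A sketch $\Phi$ satisfies
\begin{equation}\label{eq:amm}
\E\,\Phi^*\Phi=I,\qquad\E\|B^*(\Phi^*\Phi-I)B'\|_F^2\le\frac2t\|B\|_F^2\|B'\|_F^2
\end{equation}
for all fixed $B,B'$. For vectors this is a direct computation of the variance, and the general case follows by summing over pairs of columns. In the next lemma, part (b) is the embedding theorem of \cite{MM,OSNAP}, and part (d) uses the regularization familiar from \cite{CNW}.

\begin{lemma}\label{lem:sketch}
Let $\Phi$ be a sketch with $t$ rows, let $B$ be fixed and let $j\ge1$.
\begin{enumerate}
\item[(a)] $\|\Phi B\|_F\lesssim\|B\|_F$ and $\Delta_j(\Phi B)\lesssim\Delta_j(B)$.
\item[(b)] Let $Q$ be fixed with $j$ orthonormal columns. If $t\ge Cj^2$, or if $\Phi$ is Gaussian and $t\ge2j$, then $\sigma_j(\Phi Q)\gtrsim1$.
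\item[(c)] If $t\ge Cj$, then $\Delta_{2j}(B)\lesssim\Delta_j(\Phi B)$.
\item[(d)] If $t\ge Cj^2$, then it is likely that $B^*B\preceq2B^*\Phi^*\Phi B+j^{-1}\Delta_{2j}(B)^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Markov's inequality to $\|\Phi B\|_F^2$ and to $\|\Phi B_{>j}\|_F^2$.

(b) Use Eq. \eqref{eq:amm} with $B=B'=Q$, or use Eq. \eqref{eq:tall}.

(c) We may assume that $\rank B>2j$. Obtain $B'$ from $B$ by lowering its first $2j$ singular values to $\sigma_{2j}(B)$. Then $B'$ is $B$ times a contraction, so $\Delta_j(\Phi B)\ge\Delta_j(\Phi B')$. Put $b=\|B'\|_F^2=2j\sigma_{2j}(B)^2+\Delta_{2j}(B)^2$, and note that $\Delta_j(B')^2\ge b/2$. Let $\Xi=B'^*(\Phi^*\Phi-I)B'$. For every orthogonal projector $P$ of rank $j$,
\[
\|\Phi B'(I-P)\|_F^2=\|B'(I-P)\|_F^2+\tr\Xi-\tr(\Xi P)\ge b/2-|\tr\Xi|-\sqrt j\,\|\Xi\|_F .
\]
By Eq. \eqref{eq:amm}, both $\|\Xi\|_F$ and $\tr\Xi$ have $L^2$ norm at most $b\sqrt{2/t}$; for the trace, apply it to each column and use the triangle inequality. Hence it is likely that $\Delta_j(\Phi B')^2\ge b/4\ge\Delta_{2j}(B)^2/4$.

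(d) Let $\lambda=\Delta_{2j}(B)^2/j$ and $B'=B(B^*B+\lambda I)^{-1/2}$, with a pseudoinverse if $\lambda=0$. Then $\|B'\|_F^2\le3j$. By Eq. \eqref{eq:amm}, it is likely that $\|B'^*(\Phi^*\Phi-I)B'\|_2\le1/2$. In that case $B^*B-B^*\Phi^*\Phi B\preceq(B^*B+\lambda I)/2$, which is the claim.
\end{proof}

\section{The Error of Sparse Randomized LU}\label{sec:main}

We first relate the algorithm of \cite{ASA} to Eq. \eqref{eq:GN}. It draws independent matrices $\Omega_i=\Pi_iS_i$ and computes two pivoted LU decompositions,
\[
PA\Omega_1^*=L_1U_1,\qquad(\Omega_2L_1)^\dagger\Omega_2PAQ=\tilde LU .
\]
It returns $L=L_1\tilde L$, $U$ and the permutations $P,Q$. Put $X=\Omega_1^*$ and $Y=\Omega_2P$. The columns of $S_2$ are i.i.d. and independent of $P$ and $\Omega_1$, so $(X,Y)$ has the same distribution as $(\Omega_1^*,\Omega_2)$. If $YAX$ has full column rank, then $U_1$ is invertible and Eq. \eqref{eq:product} gives
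\[
LU=P\Ah Q,\qquad\|LU-PAQ\|_F=\|A-\Ah\|_F .
\]
The lower bounds in Theorems \ref{thm:pole}, \ref{thm:lower} and \ref{thm:flat} include this rank condition, so they apply to the algorithm under any pivoting rule. When the condition fails, the output of the algorithm may depend on the factor $L_1$. Our other statements refer to $\Ah$ as defined in Eq. \eqref{eq:GN}.

From now on $k_1\le k_2$ and $k_i\le l_i$. In the proofs we write $k=k_1$. A random pair $X\in M_{n\times k_1}$, $Y\in M_{k_2\times m}$ is \emph{admissible} if
\begin{enumerate}
\item $X^*$ has $l_1$ buckets and $Y$ has $l_2$ buckets;
\item with probability at least $0.99$, $\rank X=k_1$ and $\rank Y=k_2$.
\end{enumerate}
The distribution is fixed before $A$ is chosen, and $X,Y$ need not be independent.

An SEM of size $l\times n$ has a zero row with probability at most $le^{-n/l}$. Hence the pair \eqref{eq:XY} is admissible if the $S_i$ are SEMs, the $\Pi_i$ have full row rank, and $m,n\ge l\log(200l)$ with $l=\max(l_1,l_2)$. This covers Gaussian $\Pi_i$, $\Pi_i=I$, and Fourier or Hadamard transforms subsampled without replacement.

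The hard inputs are constructed at random and then fixed by averaging.

\begin{lemma}\label{lem:average}
Let $(A_\eta)_{\eta>0}$ be a random family of matrices. Suppose that for every fixed full rank pair $X,Y$ with $l_1$ and $l_2$ buckets, with probability at least $0.97$, a given property of $(A_\eta,X,Y)$ holds for all sufficiently small $\eta$. Then for every admissible pair there is a fixed matrix $A$ such that $(A,X,Y)$ has the property with probability at least $0.9$.
\end{lemma}

\begin{proof}
Draw the family independently of the pair. With probability at least $0.97\cdot0.99>0.96$, the property holds for $\eta=1/j$ and all large integers $j$. Thus, for some fixed $\eta$, it holds with probability more than $0.9$. By Fubini's theorem, some value of $A_\eta$ has the required property.
\end{proof}

\begin{rem}\label{rem:known}
The first line of the table is the argument of \cite{NNlower}. Let $\min(l_1,l_2)\le10^{-4}r^2$ and $m,n\ge100r^2$, and take $A=E_2E_1^*$ for random coordinate matrices with $r$ columns. With probability at least $0.99$, $AX$ or $YA$ has rank less than $r$. This is trivial if $\min(l_1,l_2)<r$, and follows from Corollary \ref{cor:collide} otherwise. Hence some fixed $A$ has $\Delta_r(A)=0$, while $\rank\Ah<r=\rank A$ with probability at least $0.9$.
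\end{rem}

\subsection{Unbounded Error}

If both projections have few buckets, the output cannot be bounded in terms of the input, even by a factor that depends on all the dimensions.

\begin{theorem}\label{thm:pole}
Let $\max(l_1,l_2)\le10^{-5}k_1^2$ and $m,n\ge25k_1^2$. For every admissible pair and every $\Lambda>0$, there is a matrix $A\in M_{m\times n}$ such that, with probability at least $0.9$, $YAX$ has full column rank and
\[
\|\Ah\|_2\ge\Lambda\|A\|_F .
\]
\end{theorem}

The mechanism is that of a small pivot. If $A=\left(\begin{smallmatrix}\eta&1\\1&0\end{smallmatrix}\right)$ and $X=Y^*=e_1$, then $\Ah$ has the entry $1/\eta$. Lemma \ref{lem:pole} is a general form of this example.

\begin{lemma}\label{lem:pole}
Let $X,Y$ have ranks $k_1\le k_2$, and let $M_0=YA_0X$. Suppose that there are vectors $v,u$ with
\begin{equation}\label{eq:uv}
M_0v=0,\quad A_0Xv\ne0,\qquad M_0^*u=0,\quad A_0^*Y^*u\ne0 .
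\end{equation}
Put $A_\eta=A_0+\eta H$. For almost every $H\in M_{m\times n}$, the matrix $YA_\eta X$ has full column rank for all small $\eta>0$, and $\eta\Ah_\eta$ tends to a non-zero limit as $\eta\to0$.
\end{lemma}

\begin{proof}
Let the columns of $Q_0$, $Q_1$ and $Q_2$ be orthonormal bases of $(\ker M_0)^\perp$, $\ker M_0$ and $\ker M_0^*$, respectively. Put $Z=Q_2^*YHXQ_1$. Since $k_2\ge k_1$, $Z$ has at least as many rows as columns. The linear map $H\mapsto Z$ is onto, because $X$ and $Y$ have full rank. Thus, $Z$ has full column rank for almost every $H$.

Let $M_\eta=YA_\eta X$ and $R_\eta=[Q_0,\eta^{-1}Q_1]$. Then
\[
M_\eta R_\eta\longrightarrow J=[M_0Q_0,\;YHXQ_1].
\]
The first block of $J$ has full column rank and the same range as $M_0$. Projecting the second block onto the orthogonal complement of this range gives $Q_2Z$. Hence $J$ has full column rank, and so does $M_\eta$ for small $\eta$. By Eqs. \eqref{eq:product} and \eqref{eq:block},
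\[
\eta M_\eta^\dagger=\eta R_\eta(M_\eta R_\eta)^\dagger\longrightarrow[0,Q_1]J^\dagger=Q_1Z^\dagger Q_2^* .
\]
Therefore, $\eta\Ah_\eta\to(A_0XQ_1)Z^\dagger(Q_2^*YA_0)$. The two outer factors are non-zero by Eq. \eqref{eq:uv}, so the limit vanishes only if $Z^\dagger$ lies in a certain proper subspace. The map $Z\mapsto Z^\dagger$ is a diffeomorphism between the sets of full rank matrices. Hence this happens only for a null set of $Z$, and thus of $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pole}]
Let $N=\lfloor k/2\rfloor$, so that $N\le l_i\le10^{-4}N^2$ for $i=1,2$. Draw, independently, random coordinate matrices $E_1\in M_{n\times N}$, $E_2\in M_{m\times N}$ and Gaussian matrices $G_1\in M_{n\times N}$, $G_2\in M_{m\times N}$, $H\in M_{m\times n}$. Define
\[
A_0=E_2G_1^*+G_2E_1^*,\qquad A_\eta=A_0+\eta H .
\]
Fix a full rank pair $X,Y$. By Corollary \ref{cor:collide}, with probability at least $0.98$ there are non-zero vectors $z_1,z_2$ with $X^*E_1z_1=0$ and $YE_2z_2=0$.

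The subspace $\{Xv:E_1^*Xv=0\}$ has dimension at least $k-N\ge N$. Almost surely, $G_1^*$ maps it onto the whole $N$-dimensional space. Choose $v$ with $E_1^*Xv=0$ and $G_1^*Xv=z_2$. Then $A_0Xv=E_2z_2\ne0$ and $YA_0Xv=0$. In the same way, there is $u$ with $E_2^*Y^*u=0$ and $G_2^*Y^*u=z_1$. Then $A_0^*Y^*u=E_1z_1\ne0$ and $X^*A_0^*Y^*u=0$.

Thus, Eq. \eqref{eq:uv} holds. By Lemma \ref{lem:pole}, for almost every $H$, $YA_\eta X$ has full column rank for small $\eta$ and $\|\Ah_\eta\|_2\to\infty$, while $\|A_\eta\|_F$ stays bounded. Lemma \ref{lem:average} completes the proof.
\end{proof}

\begin{rem}
The proof needs only one collision on each side. For an SEM, this fails with probability at most $\exp(-N(N-1)/(2l_i))$. For large $m,n$, the conclusion therefore holds for SEMs already when $k_1=200$ and $l_1,l_2\le1000$.
\end{rem}

\subsection{The Cost of Oversampling}

The next theorem places no restriction on $l_1$. In particular, $X$ may be a dense matrix with any distribution.

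\begin{theorem}\label{thm:lower}
Let $l_2\le10^{-5}k_1^2$ and $m,n\ge25k_1^2$. For every admissible pair, there is a matrix $A\in M_{m\times n}$ such that, with probability at least $0.9$, $YAX$ has full column rank and
\[
\|\Ah\|_2\ge c\,\frac{k_1}{\sqrt{l_2}}\,\|A\|_F .
\]
\end{theorem}

The input has about $k/2$ singular values close to one, followed by a rapidly decaying tail. Collisions hide about $k^2/l_2$ of the leading directions from $Y$. Because of the decay, the least squares problem in Eq. \eqref{eq:GN} effectively uses exactly $k$ equations, whatever the number of collisions. The resulting square system amplifies each hidden direction by $\sqrt k$.

\begin{proof}
Let $N=\lfloor k/2\rfloor$. Draw, independently, a random coordinate matrix $E\in M_{m\times N}$, a Gaussian matrix $[g_1,\ldots,g_k]\in M_{m\times k}$, and a uniformly random $V\in M_{n\times(N+k)}$ with orthonormal columns. Define
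\[
B_\eta=[E,\;\eta g_1,\;\eta^2g_2,\;\ldots,\;\eta^kg_k],\qquad A_\eta=B_\eta V^* .
\]
Fix a full rank pair $X,Y$, and let $d=\dim\ker(YE)$. By Corollary \ref{cor:collide}, $d\ge N^2/(12l_2)$ with probability at least $0.99$.

Let $W_0$ and $Z_0$ be orthonormal bases of $(\ker YE)^\perp$ and $\ker YE$. Put $q=k-(N-d)$, so that $1\le q\le k$, and
\[
W=\left[\begin{pmatrix}W_0\\0\end{pmatrix},e_{N+1},\ldots,e_{N+q}\right]\in M_{(N+k)\times k},\qquad
Z=\begin{pmatrix}Z_0\\0\end{pmatrix}\in M_{(N+k)\times d}.
\]
Since $\rank Y\ge k$, the matrix $J=[YEW_0,Yg_1,\ldots,Yg_q]$ has full column rank $k$ almost surely. With $\Gamma_\eta=\diag(I_{N-d},\eta,\ldots,\eta^q)$, we have
\begin{equation}\label{eq:graded}
YB_\eta=J\Gamma_\eta W^*+\mathcal{O}(\eta^{q+1}).
\end{equation}
Here and below, $\eta\to0$ with all the other matrices fixed.

By Corollary \ref{cor:rotate}, $W^*V^*X$ is invertible almost surely. Let $\tilde X=V^*X(W^*V^*X)^{-1}$, so that $W^*\tilde X=I$. Eq. \eqref{eq:graded} gives
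\[
YB_\eta\tilde X=(J+\mathcal{O}(\eta))\Gamma_\eta,\qquad YB_\eta=YB_\eta\tilde XW^*+\mathcal{O}(\eta^{q+1}).
\]
By the first identity, for small $\eta$ the matrix $YB_\eta\tilde X$ has full column rank and its pseudoinverse is $\mathcal{O}(\eta^{-q})$. In particular, $YA_\eta X$ has full column rank. The second identity then gives $(YB_\eta\tilde X)^\dagger YB_\eta=W^*+\mathcal{O}(\eta)$. By Eq. \eqref{eq:product},
\[
\Ah_\eta=B_\eta\tilde X(YB_\eta\tilde X)^\dagger YB_\eta V^*\longrightarrow[E,0]\,\tilde XW^*V^* .
\]
The spectral norm of the limit is $\|[E,0]\tilde X\|_2\ge\|Z^*\tilde X\|_2$. By Corollary \ref{cor:rotate} with $\rho=k$, this is at least $c\sqrt{dk}$ with probability at least $0.99$. Also, $\|A_\eta\|_F\to\sqrt N$. Thus, with probability at least $0.98$,
\[
\lim_{\eta\to0}\frac{\|\Ah_\eta\|_2}{\|A_\eta\|_F}\ge c\sqrt d\ge\frac{cN}{\sqrt{12l_2}} .
\]
The theorem follows from Lemma \ref{lem:average}, after decreasing $c$.
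\end{proof}

\begin{corollary}\label{cor:lower}
Let $m,n\ge25k_1^2$. For every admissible pair there is $A\ne0$ such that, with probability at least $0.9$,
\[
\|A-\Ah\|_F\ge c\left(1+\frac{k_1}{\sqrt{l_2}}\right)\|A\|_F\ge c\left(1+\frac{k_1}{\sqrt{l_2}}\right)\Delta_r(A).
\]
\end{corollary}

\begin{proof}
If $k/\sqrt{l_2}$ exceeds a large constant, use Theorem \ref{thm:lower} and the triangle inequality. Otherwise, let $A$ have $2k$ singular values equal to one and the rest zero. Every matrix of rank at most $k$ is at distance at least $\|A\|_F/\sqrt2$ from $A$.
\end{proof}

Theorems \ref{thm:pole} and \ref{thm:lower} bound the spectral norm of $\Ah$, so they remain true if $\Ah$ is truncated to rank $r$ by the SVD. Their inputs are badly conditioned. The following theorem gives a smaller loss on a perfectly conditioned input, and for every choice of left inverse in Eq. \eqref{eq:GN}.

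\begin{theorem}\label{thm:flat}
Let $4k_1\le l_2\le10^{-4}k_1^2$ and $m,n\ge2k_1$. Let $X$ have rank $k_1$ with probability at least $0.99$. Let $Y=\Pi_2S_2$, where $S_2$ is an SEM, and $\Pi_2$ is independent of $S_2$ and is injective on each fixed subspace of dimension $2k_1$ with probability at least $0.99$. Then there is a matrix $A$, all of whose non-zero singular values equal one, with the following property. With probability at least $0.9$, $YAX$ has full column rank and every left inverse $R$ of $YAX$ satisfies
\[
\|AXRYA\|_F\ge c\,(k_1^2/l_2)^{1/4}\|A\|_F .
\]
\end{theorem}

\begin{proof}
Let $\rho_N$ be the number of buckets occupied by the first $N$ columns of $S_2$, and let $s=20k/\sqrt{l_2}$. The hypotheses imply $2\le s\le k/2$. By Lemma \ref{lem:balls}, $\E\rho_{2k}\ge2k-2k^2/l_2\ge k+s$. The increments of $\E\rho_N$ lie in $[0,1]$, so there is $N\in[k,2k]$ with $k+s\le\E\rho_N\le k+s+1$. Write $\rho=\rho_N$ and $d=N-\rho$. By Lemma \ref{lem:balls}, $\Var\rho\le N^2/l_2\le s^2/100$. Chebyshev's inequality, Corollary \ref{cor:collide} and the hypotheses show that, with probability at least $0.96$,
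\[
k\le\rho\le k+2s+1,\qquad d\ge\frac{k^2}{12l_2},\qquad\rank(YE)=\rho,\qquad\rank X=k,
\]
where $E=[e_1,\ldots,e_N]$. Condition on such $X$ and $Y$.

Let $A=EV^*$, where $V\in M_{n\times N}$ is independent and uniformly random with orthonormal columns. Let $W$ and $Z$ be orthonormal bases of $(\ker YE)^\perp$ and $\ker YE$, and put $M=W^*V^*X$. Then $YAX=(YEW)M$ has full column rank almost surely. If $R$ is a left inverse of it, then $R'=RYEW$ is a left inverse of $M$, so $R'P_M=M^\dagger$. Since $AXRYA=EV^*XR'W^*V^*$, Corollary \ref{cor:rotate} gives
\[
\inf_R\|AXRYA\|_F^2\ge\|Z^*V^*XM^\dagger\|_F^2\gtrsim\frac{dk}{\rho-k+1}\ge\frac{k^2}{720\sqrt{l_2}} .
\]
We have $\|A\|_F^2=N\le2k$. Take failure probability $0.01$ in the last display, and fix $V$ by Fubini's theorem.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $X,Y$ be as in Eq. \eqref{eq:XY}, where $S_1,S_2$ are SEMs, $\Pi_1,\Pi_2$ are Gaussian, and all four are independent. Suppose that $r\ge1$ and
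\[
k_1\ge2r,\qquad k_2\ge Ck_1,\qquad\min(l_1,l_2)\ge Cr^2,\qquad\max(l_1,l_2)\ge Ck_1^2 .
\]
Then for every matrix $A$, with probability at least $0.9$,
\[
\|A-\Ah\|_F\le C\left(1+\frac{k_1}{\sqrt{l_2}}\right)\Delta_r(A).
\]
\end{theorem}

When $l_2\ll k^2$, we have no lower bound for $Y$ on the range of $AX$, so the usual argument is not available. Instead, we condition on $Y$ and use the randomness of $X$. Lemma \ref{lem:split} isolates the part $F$ of $A$ that $Y$ misses. Lemma \ref{lem:oblique} bounds the factor by which Eq. \eqref{eq:GN} amplifies it. Scaling $\Pi_i$ does not change $\Ah$, so we scale both to be sketches. By appending zero rows and columns to $A$, we assume that $m,n\ge8k$.

\begin{lemma}\label{lem:split}
Under the hypotheses of Theorem \ref{thm:upper}, $A=TYA+F$, where $T$ and $F$ depend only on $A$, $\Pi_2$ and $S_2$, and
\[
\|T\|_2\lesssim1,\qquad\|F\|_F\lesssim\sqrt{k/l_2}\,\Delta_r(A)+\Delta_{8k}(A).
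\]
\end{lemma}

\begin{proof}
Write $S=S_2$. Split the SVD of $A$ as $A=A_1+A_2+A_3$, according to the indices $i\le r$, $r<i\le8k$ and $i>8k$. Let $U$ contain the first $8k$ left singular vectors, and let $U_1$ contain the first $r$ of them.

Let $\Xi=U^*(S^*S-I)U$, and let $P$ be its spectral projector for the eigenvalues below $-1/2$. Then $\|Pz\|_2\le2\|\Xi z\|_2$ for all $z$. Define
\[
T_1=U_1(SU_1)^\dagger,\qquad T_2=U\big(SU(I-P)\big)^\dagger,\qquad T_0=T_2+(I-T_2S)T_1 .
\]
The SVD of $SU$ shows that $\|T_2\|_2\le\sqrt2$ and $(I-T_2S)U=UP$. In particular, $I-T_2S$ is a contraction on the range of $U$. By Lemma \ref{lem:sketch}(b), $\sigma_r(SU_1)\gtrsim1$. Hence $\|T_0\|_2\lesssim1$, and it is likely that $T_1SA_1=A_1$. Since $I-T_0S=(I-T_2S)(I-T_1S)$ and $U_1^*A_2=0$, on this event
\begin{align*}
\|(I-T_0S)(A_1+A_2)\|_F&\le\|PU^*A_2\|_F+\|T_1SA_2\|_F\\
&\le2\|U^*(S^*S-I)A_2\|_F+\frac{\|U_1^*(S^*S-I)A_2\|_F}{\sigma_r(SU_1)^2}.
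\end{align*}
By Eq. \eqref{eq:amm}, the right-hand side is $\lesssim\sqrt{k/l_2}\,\Delta_r(A)$.

Let $Q$ be an orthonormal basis of the range of $SU$, and put $T=T_0Q(\Pi_2Q)^\dagger$. By Lemma \ref{lem:sketch}(b), $\|T\|_2\lesssim1$ and $TYU=T_0SU$. Therefore,
\[
F=A-TYA=(I-T_0S)(A_1+A_2)+A_3-TYA_3 .
\]
Finally, $\|YA_3\|_F\lesssim\|A_3\|_F=\Delta_{8k}(A)$ by Lemma \ref{lem:sketch}(a).
\end{proof}

\begin{lemma}\label{lem:oblique}
Let $B$ and $F$ be fixed matrices with $p$ columns, let $G\in M_{p\times k}$ be Gaussian, and let $k\ge2r\ge2$. Put $\theta=\min\{\sqrt k,\Delta_r(B)/\Delta_k(B)\}$, with $\theta=\sqrt k$ if $\Delta_k(B)=0$. Then
\begin{align}
\|FG(BG)^\dagger B\|_F&\lesssim\theta\,\|F\|_F,\label{eq:ob1}\\
\Delta_k(B)\,\|FG(BG)^\dagger\|_F&\lesssim\sqrt k\,\|F\|_F.\label{eq:ob2}
\end{align}
\end{lemma}

No assumption is made on the conditioning of $B$, and the left-hand sides may have infinite second moment. We therefore normalize by a random quantity before taking expectations.

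\begin{proof}
Suppose first that $\rank B\le k$. Then Eq. \eqref{eq:ob2} is trivial. Let $V$ be an orthonormal basis of the range of $B^*$. Almost surely $V^*G$ has full row rank, and Eq. \eqref{eq:product} gives
\[
FG(BG)^\dagger B=FVV^*+F(I-VV^*)G(V^*G)^\dagger V^* .
\]
The matrices $(I-VV^*)G$ and $V^*G$ are independent. By Lemma \ref{lem:gauss}(a,c), the last term has norm $\lesssim\sqrt k\|F\|_F$. This proves Eq. \eqref{eq:ob1} in this case.

Now let $\rank B>k$. By a unitary change of coordinates, assume that $W=B^*B=\diag(w_1,\ldots,w_p)$. Let $g_i^*$ be the rows of $G$ and $f_i$ the columns of $F$. Define
\[
H=G^*WG,\qquad K=(BG)^\dagger B=H^{-1}G^*W,\qquad R=I-GK,
\]
\[
\nu=\|W^{1/2}R\|_2=\|(I-P_{BG})B\|_2,\qquad\tau=\|(BG)^\dagger\|_F=(\tr H^{-1})^{1/2},\qquad\gamma=1+\|K\|_F+\nu\tau .
\]

\emph{Step 1: reduction to single rows.} Let $D$ be a diagonal matrix of signs. Replacing $G$ by $DG$ preserves the distribution of $G$, replaces $K$ by $KD$, and leaves $H,\nu,\tau,\gamma$ unchanged. Averaging over $D$ gives
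\begin{equation}\label{eq:signs}
\E\frac{\|FGK\|_F^2}{\gamma^2}=\sum_i\|f_i\|_2^2\,\E\frac{\|g_i^*K\|_2^2}{\gamma^2},\qquad
\E\frac{\|FGH^{-1/2}\|_F^2}{\tau^2}=\sum_i\|f_i\|_2^2\,\E\frac{g_i^*H^{-1}g_i}{\tau^2}.
\end{equation}

\emph{Step 2: deleting a row.} Define $H_i$ and $K_i$ like $H$ and $K$, with $w_i$ replaced by zero. They are independent of $g_i$, and $H_i$ is invertible almost surely because $\rank B>k$. Let $\beta=(1+w_ig_i^*H_i^{-1}g_i)^{-1}\in(0,1]$. From $H=H_i+w_ig_ig_i^*$ we get
\[
H^{-1}g_i=\beta H_i^{-1}g_i,\qquad w_ig_i^*H^{-1}g_i=1-\beta,\qquad H^{-1}\succeq\beta H_i^{-1}.
\]
Hence $g_i^*H^{-1}g_i/\tau^2\le g_i^*H_i^{-1}g_i/\tr H_i^{-1}$, and the right-hand side has mean one.

Next, $G^*W=HK_i+w_ig_i(e_i^*-g_i^*K_i)$, which gives
\[
K=K_i+w_iH^{-1}g_i(e_i^*-g_i^*K_i),\qquad e_i^*R=\beta(e_i^*-g_i^*K_i).
\]
It follows that
\[
\beta K_i=\beta K-H^{-1/2}\big(\sqrt{w_i}\,H^{-1/2}g_i\big)\big(\sqrt{w_i}\,e_i^*R\big).
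\]
The three factors in the last term have spectral norms at most $\tau$, $1$ and $\nu$, and their product has rank at most one. Thus, $\beta\|K_i\|_F\le\gamma$. Moreover, $g_i^*K=(1-\beta)e_i^*+\beta g_i^*K_i$, and these two terms are orthogonal because $K_ie_i=0$. Therefore,
\[
\frac{\|g_i^*K\|_2^2}{\gamma^2}\le1+\frac{\|g_i^*K_i\|_2^2}{\|K_i\|_F^2},
\]
and the right-hand side has mean two. Eq. \eqref{eq:signs} and Markov's inequality now give
\begin{equation}\label{eq:normalized}
\|FGK\|_F\lesssim\gamma\|F\|_F,\qquad\|FG(BG)^\dagger\|_F=\|FGH^{-1/2}\|_F\lesssim\tau\|F\|_F .
\end{equation}

\emph{Step 3: deleting a column.} Write $G=[x,G']$ and $B'=(I-P_{BG'})B$. By Eq. \eqref{eq:block},
\[
e_1^*(BG)^\dagger=\frac{(B'x)^*}{\|B'x\|_2^2},\qquad e_1^*K=\frac{(B'x)^*B'}{\|B'x\|_2^2}.
\]
We have $\nu\le\|B'\|_2$, and $\|B'x\|_2\gtrsim\|B'\|_F\ge\Delta_k(B)$ by Lemma \ref{lem:gauss}(a). Replacing $G$ by $GO$, for a unitary $O$, multiplies each of $(BG)^\dagger$, $\nu(BG)^\dagger$ and $K$ by $O^*$ on the left. Applying Lemma \ref{lem:gauss}(b) to these three matrices gives
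\begin{equation}\label{eq:taugamma}
\tau\lesssim\frac{\sqrt k}{\Delta_k(B)},\qquad\gamma\lesssim1+\sqrt k\,\frac{\|B'\|_2}{\|B'\|_F}.
\end{equation}
With Eq. \eqref{eq:normalized}, the first bound proves Eq. \eqref{eq:ob2}. The second shows that $\gamma\lesssim\sqrt k$.

Finally, let $j=\lfloor2k/3\rfloor$. Then $j\ge r$ and $j+1-r\ge k/6$, so $\sigma_{j+1}(B)^2\le6\Delta_r(B)^2/k$. Eq. \eqref{eq:range} for $G'$, together with Eqs. \eqref{eq:tall} and \eqref{eq:chevet}, gives
\[
\|B'\|_2\lesssim\sigma_{j+1}(B)+\Delta_j(B)/\sqrt k\lesssim\Delta_r(B)/\sqrt k .
\]
By Eq. \eqref{eq:taugamma}, $\gamma\lesssim\Delta_r(B)/\Delta_k(B)$. Thus, $\gamma\lesssim\theta$, and Eq. \eqref{eq:ob1} follows from Eq. \eqref{eq:normalized}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $l_1\ge Cr^2$ and $k\ge2r$, Eq. \eqref{eq:range} and Lemma \ref{lem:sketch}(a,b) show that every $B$ that is independent of $X$ satisfies
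\begin{equation}\label{eq:finder}
\|(I-P_{BX})B\|_F\lesssim\Delta_r(B).
\end{equation}

\emph{Case 1: $l_2\ge Ck^2$.} This is the known argument, as in \cite{CEMT}. Let $Q$ be an orthonormal basis of the range of $AX$. By Lemma \ref{lem:sketch}(b), the smallest singular value of $YQ$ is $\gtrsim1$. When it is positive, Eq. \eqref{eq:product} gives
\[
A-\Ah=(I-Q(YQ)^\dagger Y)(I-QQ^*)A .
\]
Lemma \ref{lem:sketch}(a) and Eq. \eqref{eq:finder} give $\|A-\Ah\|_F\lesssim\Delta_r(A)$.

\emph{Case 2: $l_1\ge Ck^2$.} Take $T$ and $F$ from Lemma \ref{lem:split}, and put
\[
B=YA,\qquad B_1=BS_1^*,\qquad F_1=FS_1^*,\qquad M=FX(BX)^\dagger=F_1\Pi_1^*(B_1\Pi_1^*)^\dagger .
\]
Substituting $A=TB+F$ gives
\[
A-\Ah=T(I-P_{BX})B+F-MB .
\]
The first term has Frobenius norm $\lesssim\Delta_r(B)\lesssim\Delta_r(A)$ by Eq. \eqref{eq:finder}. The second has norm $\lesssim\Delta_r(A)$ because $k\le l_2$. It remains to bound $MB$.

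Three applications of Lemma \ref{lem:sketch}(c), and three of Lemma \ref{lem:sketch}(a), give
\begin{equation}\label{eq:tails}
\Delta_{8k}(A)\lesssim\Delta_{4k}(S_2A)\lesssim\Delta_{2k}(B)\lesssim\Delta_k(B_1),\qquad\Delta_r(B_1)\lesssim\Delta_r(A).
\end{equation}
In particular,
\begin{equation}\label{eq:F1}
\|F_1\|_F\lesssim\|F\|_F\lesssim\sqrt{k/l_2}\,\Delta_r(A)+\Delta_k(B_1).
\end{equation}
By Lemma \ref{lem:sketch}(d), applied to $S_1$ and $B^*$, it is likely that $BB^*\preceq2B_1B_1^*+k^{-1}\Delta_{2k}(B)^2I$. With Eq. \eqref{eq:tails}, this gives
\[
\|MB\|_F\lesssim\|MB_1\|_F+k^{-1/2}\Delta_k(B_1)\|M\|_F .
\]
Condition on $S_1,S_2,\Pi_2$ and apply Lemma \ref{lem:oblique} to $B_1$ and $F_1$; the scaling of $\Pi_1$ does not affect $M$. Since $\theta\ge1$, we get $\|MB\|_F\lesssim\theta\|F_1\|_F$. In Eq. \eqref{eq:F1}, use $\theta\le\sqrt k$ for the first term and $\theta\Delta_k(B_1)\le\Delta_r(B_1)$ for the second. The result is
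\[
\|MB\|_F\lesssim\frac k{\sqrt{l_2}}\Delta_r(A)+\Delta_r(B_1)\lesssim\left(1+\frac k{\sqrt{l_2}}\right)\Delta_r(A).
\]
In both cases, taking $\delta=0.1$ proves the theorem.
\end{proof}

\section{Sizes of the Projections}\label{sec:sizes}

\subsection{Sparse Randomized LU}

The statement of \cite[Theorem 3.3]{ASA} lists $k_2=\mathcal{O}(r)$, but the algorithm requires $k_2>k_1$, and the proof takes $k_2$ of order at least $r\log r$. We allow any $k_2\ge k_1$.

\begin{corollary}\label{cor:ASA}
Fix $a,b>0$, and let $r$ be large enough in terms of $a,b$. Run the algorithm of \cite{ASA}, with SRFTs subsampled without replacement, and with
\[
k_1\ge ar\log r,\qquad l_1\ge k_1,\qquad k_1\le k_2\le l_2\le br^2 .
\]
For all sufficiently large $m,n$ there is $A\in M_{m\times n}$ with $\Delta_r(A)>0$ such that, with probability at least $0.9$,
\[
\|LU-PAQ\|_F\ge\frac{ca}{\sqrt b}\,(\log r)\,\Delta_r(A).
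\]
If also $l_1\le l_2$, as the input specification of the algorithm requires, then the factor can be replaced by any number $\Lambda$, for the same $m$ and $n$.
\end{corollary}

\begin{proof}
The pair is admissible for large $m,n$, and $k_1/\sqrt{l_2}\ge ab^{-1/2}\log r$. Apply Theorem \ref{thm:lower} for the first claim and Theorem \ref{thm:pole} for the second. In both, $\rank A\ge k_1>r$ and $\Delta_r(A)\le\|A\|_F$.
\end{proof}

Thus, with $k_1=\Theta(r\log r)$ and $l_2=\mathcal{O}(r^2)$, the bound $\mathcal{O}(\Delta_r)$ does not hold with an absolute constant. The proof in \cite{ASA} produces a factor that depends on the dimensions of $A$. The first claim does not exclude such a factor, but the second does when $l_1\le l_2$. The algorithm is easy to repair: if $\Omega_2$ is sized to embed $k_1$-dimensional subspaces, then the known argument in Case 1 above applies. This takes $l_2=\Theta(r^2\log^2r)$, and Theorem \ref{thm:lower} shows that no smaller order gives a constant ratio for this $k_1$.

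\subsection{Two Sparse Embeddings}

\begin{corollary}\label{cor:quartic}
Let $X=S_1^*$ and $Y=S_2$, where $S_1,S_2$ are independent SEMs with $l_1\le l_2$ rows.
\begin{enumerate}
\item[(a)] Suppose that for all $m,n$ there is a finite $\Lambda$ such that every $A\in M_{m\times n}$ satisfies $\|A-\Ah\|_F\le\Lambda\Delta_r(A)$ with probability at least $1/2$. Then $l_1\ge cr^2$ and $l_2\ge cl_1^2$. In particular, $l_2=\Omega(r^4)$.
\item[(b)] If (a) holds with $\Lambda=1+\varepsilon$ for all $m,n$, where $0<\varepsilon\le1$, then
\[
l_1=\Omega(r^2+r/\varepsilon),\qquad l_2=\Omega(r^4+r^2/\varepsilon^2).
\]
Conversely, suitable sizes of these orders achieve $\Lambda=1+\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For large $m,n$, the pair is admissible with $k_i=l_i$. Remark \ref{rem:known} gives $l_1>10^{-4}r^2$, and Theorem \ref{thm:pole} gives $l_2>10^{-5}l_1^2$.

(b) For the lower bounds, by (a) it suffices to show that $l_1\ge r/(6\varepsilon)$. Let $A=\diag(I_r,N^{-1/2}I_N)$, so that $\Delta_r(A)=1$ and $\|A\|_F^2=r+1$. Suppose that bucket $b$ of $S_1$ receives $a_b$ of the first $r$ coordinates and $N_b$ of the others. The columns of $AX$ have disjoint supports, and $N_b/N\to1/l_1$ in probability as $N\to\infty$. Hence, in probability,
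\[
\|P_{AX}A\|_F^2=\sum_b\frac{a_b+N_b/N^2}{a_b+N_b/N}=\sum_b\frac{a_b}{a_b+1/l_1}+o(1)\le\frac r{1+1/l_1}+o(1).
\]
The range of $\Ah$ lies in that of $AX$, so $\|A-\Ah\|_F^2\ge1+r/(l_1+1)-o(1)$. Therefore, $r/(l_1+1)\le(1+\varepsilon)^2-1\le3\varepsilon$, as required.

The converse is the standard analysis of sketched regression \cite{CW13,MM,OSNAP}, which we recall. Let $Q$ have $j$ orthonormal columns, let $Q^*R=0$, and let $S$ be an SEM with $l\ge Cj^2$ rows. Eq. \eqref{eq:amm} and Lemma \ref{lem:sketch}(b) give $\|(SQ)^\dagger SR\|_F^2\lesssim(j/l)\|R\|_F^2$. Let $V$ contain $r$ leading right singular vectors of $A$, and let $Q$ be an orthonormal basis of the range of $AX$. When $S_1V$ and $S_2Q$ have full column rank,
\begin{align*}
\|(I-P_{AX})A\|_F^2&\le\Delta_r(A)^2+\|(S_1V)^\dagger S_1A_{>r}^*\|_F^2,\\
\|A-\Ah\|_F^2&=\|(I-P_{AX})A\|_F^2+\|(S_2Q)^\dagger S_2(I-P_{AX})A\|_F^2 .
\end{align*}
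Thus, $l_1\ge C(r^2+r/\varepsilon)$ and $l_2\ge C(l_1^2+l_1/\varepsilon)$ suffice.
\end{proof}

\section*{Conclusion}

For full rank projections that pass through a matrix with one non-zero per column, a constant error ratio in Eq. \eqref{eq:GN} requires $l_2=\Omega(k_1^2)$. The second embedding must therefore be sized by the rank of the output, and not by the target rank. Below this size the worst-case ratio is at least of order $k_1/\sqrt{l_2}$, and it is infinite if $l_1$ is also below this size. Sparse embeddings followed by Gaussian matrices show that both statements are sharp under the size conditions of Theorem \ref{thm:upper}. Two questions remain open: whether that theorem holds for an SRFT $\Pi_1$ when $l_2\ll k_1^2$, and whether the exponent $1/4$ in Theorem \ref{thm:flat} is optimal.

\end{document}
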